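\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CE}{\mathit{CE}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}

\title{Which Preferences Prevail under Partner Choice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We characterize evolutionary dominance in the partner-choice model of Wang and Wu (2026), who exhibit two classes of dominant preferences under complete information and one under incomplete information. We allow any finite symmetric game and any type that has one utility function toward its own type and another toward outsiders. We assume that an indifferent type can arise by mutation. Under complete information, dominance is equivalent to two linear-programming conditions. Under incomplete information, it is equivalent to a condition on a single match between two labels. That condition is coNP-hard to check in general, but we solve it explicitly for a class containing all parochial and all non-plastic types. It also determines how much parochialism is needed under incomplete information. Suppose that a player cannot secure half of the efficient joint payoff on her own. Then a utility function toward outsiders belongs to some dominant type if and only if both actions of some efficient pair attain its maximum whatever the outsider does. In these games, no preference that ignores the partner's type is dominant.
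\end{abstract}

\section{Introduction}

People choose their partners as well as their actions, and both choices affect their material success. A theory of preference evolution in the tradition of \citet{GY} should therefore explain which preferences survive when they also determine who meets whom. \citet{WW} provide a model for this purpose. Agents form stable pairs and play correlated equilibria. A preference type is \emph{evolutionarily dominant} if it earns at least as much as any competitor, at every population share and in every stable outcome.

Their main results concern two classes of types. Morally constrained selfish types value their own payoff only when play is efficient. Parochial efficient types value the joint payoff only when the partner is of their own type. Both are dominant under complete information. Under incomplete information, the second class remains dominant, whereas the first fails in games with a unique, unequally divided efficient outcome. These results leave open which other types are dominant, and whether the success of parochialism is peculiar to the examples.

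This paper gives necessary and sufficient conditions in every finite symmetric game. We study types described by an \emph{in-group utility}, which applies to partners of the same type, and an \emph{out-group utility}, which applies to everyone else. Both functions are arbitrary. Competing types are unrestricted, and we assume that they include a type that is indifferent among all outcomes.

We start with complete information. A type is dominant if and only if its best symmetric equilibria with its own kind are efficient, and every agreement that it would accept and obey with an outsider pays it at least half of the efficient joint payoff (Proposition~\ref{p:complete}).

Our main results concern incomplete information. A stable outcome may have any finite number of labels, but we show that dominance can be decided by examining one match between two labels at a time (Proposition~\ref{p:test}). We then show that every dominant type is either \emph{safe} or \emph{insulated} (Proposition~\ref{p:necessary}). A safe type obtains half of the efficient payoff just by best responding to outsiders. An insulated type can sustain efficient play with its own kind using actions that make an outsider's behavior irrelevant to its utility. The characterization becomes explicit for a class that includes all parochial types and all \emph{non-plastic} types, that is, types that ignore the partner's type (Proposition~\ref{p:steady}). For general types, no polynomial-time criterion exists unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{p:hard}).

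These conditions measure how much parochialism is required under incomplete information. Call a game \emph{essential} if a player's maxmin payoff is below half of the efficient joint payoff. For essential games, we identify exactly which in-group utilities and which out-group utilities occur in dominant types (Proposition~\ref{p:projections}). Games then fall into three groups (Proposition~\ref{p:three}). In inessential games, the selfish type is dominant. In essential games in which partners can be efficient by taking the same action, no non-plastic type is dominant, but an arbitrarily small taste for one's own type can suffice. In all other games, a dominant type must rank agreements differently with insiders and outsiders. In those last games, every non-plastic type is outperformed in some stable outcome even by an arbitrarily rare mutant (Proposition~\ref{p:rare}).

\subsection{Related Literature}

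The model, the solution concepts, and the two classes of types above are due to \citet{WW}, who build on \citet{JW} and \citet{GL}. We also use two of their arguments: symmetrizing a correlated equilibrium to form a blocking pair, and bounding a competitor's payoff by the population average. The necessity of condition (E) below is their Proposition~3. The idea that parochialism is necessary under incomplete information appears in an earlier version of their paper \citep{WW25}, which centers on preferences combining homophily with efficiency. The 2026 version derives no necessary condition on out-group utility. Our results make the idea exact in the 2026 model and identify the games in which a weaker attachment to one's own type is enough.

Indifferent mutants are a standard device for deriving necessary conditions under random matching \citep{DEY}. Utilities that depend on the partner's type are studied by \citet{HK}. \citet{AW} relate Kantian preferences to exogenous assortativity, and \citet{Newton} combines them with a parochial matching rule. Proposition~\ref{p:three}(ii) is related to Newton's result, with an arbitrarily weak preference taking the place of the matching rule.

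Linear programs with a scalar parameter in the constraint matrix are known to give rise to NP-hard problems \citep{BGP,BCLL}. Our Lemma~\ref{l:sat} is a convenient variant of such results. It uses a single quadratic constraint to enforce discrete choices, as in \citet{PV} and \citet{Matsui}, and a tent-map identity similar to that of \citet{Yarotsky}. What is new is its embedding in the dominance problem.

\section{Material Game and Preference Types}\label{s:model}

A unit mass of agents form pairs and play a symmetric game with finite action set $A$. Playing $a$ against $a'$ yields the \textbf{material payoff} $\pi(a,a')>0$. An \textbf{agreement} is an element $\alpha$ of $\A=\Delta(A^2)$. Its role reversal is $\rho\alpha[a,a']=\alpha[a',a]$, and its symmetrization is $\alpha^s=(\alpha+\rho\alpha)/2$. For $\phi:A^2\to\mathbb R$, let $\phi(\alpha)$ denote the expectation of $\phi$ under $\alpha$. We identify actions and action pairs with point masses, and write $x\otimes y$ for the product of mixed strategies $x$ and $y$. The agreements that an agent with payoff function $\phi$ is willing to \textbf{obey} form the polytope
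\[
O(\phi)=\Big\{\alpha\in\A:\ \sum_{a'}\alpha[a,a']\big(\phi(a,a')-\phi(b,a')\big)\ge0\ \text{ for all }a,b\in A\Big\}.
\]

Let $m=\max_{a,a'}[\pi(a,a')+\pi(a',a)]$, and let $\E$ be the set of maximizing pairs. An agreement is \textbf{efficient} if $\alpha[\E]=1$. We always have $\pi(\alpha)+\pi(\rho\alpha)\le m$, with equality exactly when $\alpha$ is efficient. The maxmin payoff
\[
\underline\pi=\max_{x\in\Delta(A)}\min_{c\in A}\pi(x\otimes c)
\]
is at most $m/2$, because $\pi(x\otimes x)\le m/2$. The game is \textbf{essential} if $\underline\pi<m/2$ and \textbf{inessential} otherwise.

A type $t\in\Theta$ has utility $u_t(a,a',t')$ when playing $a$ against a type-$t'$ partner who plays $a'$. Throughout, the type $\theta$ whose dominance is in question satisfies
\[
u_\theta(a,a',t)=\begin{cases}u(a,a')&\text{if }t=\theta,\\ v(a,a')&\text{if }t\ne\theta.\end{cases}
\]
We call $u$ its \textbf{in-group utility} and $v$ its \textbf{out-group utility}. No restriction is placed on competing types. As in \citet{WW}, $\Theta$ contains the types that we construct. In particular, it contains an \textbf{indifferent} type $\iota\ne\theta$ with $u_\iota\equiv0$.

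Type $\theta$ is \textbf{non-plastic} if $v=u$, \textbf{uniform} if $v=\kappa u+\ell$ for constants $\kappa>0$ and $\ell$, and \textbf{parochial} if $v$ is constant. A uniform type may like some partners better than others, but ranks agreements in the same way with all of them. The selfish type has $u=v=\pi$, and the morally constrained selfish type has $u=v=\pi\one_\E$. The parochial efficient type has $u(a,a')=\pi(a,a')+\pi(a',a)$ and $v\equiv0$.

The correlated equilibria between two type-$\theta$ agents form the set $\CE=\{\alpha:\alpha,\rho\alpha\in O(u)\}$. It is closed under symmetrization. Let $\CE^s$ be the nonempty set of its symmetric elements, and let
\[
w=\max_{\alpha\in\CE^s}u(\alpha).
\]
No element of $\CE$ gives both agents more than $w$, since its symmetrization would do so too.

\section{Dominant Preferences with Complete Information}\label{s:complete}

\subsection{Stable Outcome}

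In a \textbf{population state} $(\theta,\tau,\varepsilon)$, a share $\varepsilon\in(0,1)$ of agents have type $\tau\ne\theta$ and the rest have type $\theta$. An \textbf{outcome} gives the distribution $\mu_t$ of the partners of each type $t$, and the distribution $\gamma_{t,t'}$ of agreements in matches between $t$ and $t'$. It must satisfy $(1-\varepsilon)\mu_\theta[\tau]=\varepsilon\mu_\tau[\theta]$ and \textbf{exchangeability}: $\gamma_{t',t}$ is the image of $\gamma_{t,t'}$ under $\rho$. A \textbf{current position} of $t$ is a pair $(t',\alpha)$ with $\mu_t[t']>0$ and $\alpha\in\supp\gamma_{t,t'}$.

\begin{definition}
An outcome is \textbf{complete-information stable} if:
\begin{itemize}
\item[(i)] $\alpha\in O(u_t(\cdot,\cdot,t'))$ for every current position $(t',\alpha)$ of every type $t$;
\item[(ii)] no two agents, in the same or different current positions, have an agreement that both would obey with each other and that strictly raises the utility of both.
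\end{itemize}
\end{definition}

\subsection{Evolutionary Dominance}

Let $G_t$ be the average material payoff of type $t$ in an outcome. Type $\theta$ is \textbf{evolutionarily dominant} if $G_\theta\ge G_\tau$ in every stable outcome of every population state $(\theta,\tau,\varepsilon)$. The population average never exceeds $m/2$, so
\begin{equation}\label{e:bound}
G_\theta\ge m/2\quad\Longrightarrow\quad G_\theta\ge G_\tau .
\end{equation}

\begin{proposition}\label{p:complete}
With complete information, $\theta$ is evolutionarily dominant if and only if both of the following hold:
\begin{itemize}
\item[\rm(E)] every $\alpha\in\CE^s$ with $u(\alpha)=w$ is efficient;
\item[\rm(P)] every $\alpha\in O(v)$ with $v(\alpha)\ge w$ satisfies $\pi(\alpha)\ge m/2$.
\end{itemize}
\end{proposition}

The number $w$ is a reservation utility, since two type-$\theta$ agents can always obtain it together. Condition (E) requires efficiency inside the group. Condition (P) protects the group in every outside match that meets the reservation utility.

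Propositions 1 and 2 of \citet{WW} are special cases. For a parochial efficient type, $w=m$, so (E) is immediate and (P) is vacuous. For a morally constrained selfish type, their Lemma~1 shows that $\CE$ contains an efficient agreement. Hence $w=m/2$, and both conditions follow from $u=v\le\pi$.

\section{Dominant Preferences with Incomplete Information}\label{s:incomplete}

\subsection{Stable Outcome with Incomplete Information}\label{s:labels}

We state the definitions for any finite set $T\ni\theta$ of types present in the population. Until Section~\ref{s:poly}, $T=\{\theta,\tau\}$.

An outcome now has a finite set $\Lambda$ of observable \textbf{labels} with masses $p[\lambda]>0$. The labels have distinct type distributions $q_\lambda\in\Delta(T)$, which average to the population distribution. Matching and play are described by $\mu_\lambda$ and $\gamma_{\lambda,\lambda'}$, where $p[\lambda]\mu_\lambda[\lambda']=p[\lambda']\mu_{\lambda'}[\lambda]$ and $\gamma$ is exchangeable. Current positions are defined as before, with labels in place of types. Given her label, an agent's position is independent of her type. A type-$t$ agent in position $(\lambda',\alpha)$ evaluates $\alpha$ with the payoff function $\sum_{t'}q_{\lambda'}[t']u_t(\cdot,\cdot,t')$.

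A \textbf{deviation plan} for label $\lambda'$ targeting type $t'$ consists of a set $D$ with $t'\in D\subseteq\supp q_{\lambda'}$ and maps $d_j:A\to A$ for $j\in D$, where $d_{t'}$ is the identity. The set lists the types that join a deviation, and the maps give their responses to recommendations. Against such a plan, type $t$ has the payoff function
\begin{equation}\label{e:plan}
\phi(a,a')=\sum_{j\in D}q_{\lambda'}[j\mid D]\,u_t(a,d_j(a'),j).
\end{equation}

\begin{definition}
An outcome is \textbf{incomplete-information stable} if:
\begin{itemize}
\item[(i)] every type in the support of a label obeys the agreement in every current position of that label;
\item[(ii)] there is no blocking pair. A blocking pair consists of two agents, each specified by a label, a type in its support, and a current position, together with an agreement. Against every deviation plan for the other agent's label that targets the other agent's type, each must obey the agreement and obtain strictly more than her current utility.
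\end{itemize}
\end{definition}

This is the stability notion of \citet{WW}. It reduces to complete-information stability when labels reveal types. For the rest of the paper, ``stable'' and ``dominant'' refer to incomplete information unless we say otherwise.

\subsection{Evolutionary Dominance with Incomplete Information}

For type $\theta$, a label matters only through its \textbf{share} $q=q_\lambda[\theta]$. For $q\in[0,1]$ and $d:A\to A$, define
\[
U_q=qu+(1-q)v,\qquad U_q^d(a,a')=qu(a,a')+(1-q)v(a,d(a')),
\]
and let $\Phi_q=\{u\}\cup\{U_q^d:d\in A^A\}$. Consider two type-$\theta$ agents with shares $q,q'>0$ and current utilities $r,r'$. We say that $(q,r)$ and $(q',r')$ \textbf{block} through an agreement $\beta$ if
\begin{equation}\label{e:block}
\begin{aligned}
\beta\in O(\phi)\ &\text{ and }\ \phi(\beta)>r&&\text{for all }\phi\in\Phi_{q'},\\
\rho\beta\in O(\phi)\ &\text{ and }\ \phi(\rho\beta)>r'&&\text{for all }\phi\in\Phi_{q}.
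\end{aligned}
\end{equation}
Since $u$ belongs to every $\Phi_q$, any such $\beta$ lies in $\CE$.

\begin{definition}
A \textbf{match} is a triple $(q,q',\alpha)\in[0,1]^2\times\A$ with $q+q'>0$. Its \textbf{sides} are $(q,U_{q'}(\alpha))$, if $q>0$, and $(q',U_q(\rho\alpha))$, if $q'>0$. The match is \textbf{sustainable} if:
\begin{itemize}
\item[(i)] $\alpha\in O(U_{q'})$ when $q>0$, and $\rho\alpha\in O(U_q)$ when $q'>0$;
\item[(ii)] no side blocks with itself or with the other side.
\end{itemize}
Its \textbf{surplus} is
\[
S(q,q',\alpha)=q\big(\pi(\alpha)-m/2\big)+q'\big(\pi(\rho\alpha)-m/2\big).
\]
\end{definition}

\begin{proposition}\label{p:test}
With incomplete information, $\theta$ is evolutionarily dominant if and only if every sustainable match has nonnegative surplus.
\end{proposition}

The criterion makes no reference to the competitor, its population share, or the remaining labels. The reason is that a single sustainable match can be completed to a stable outcome using indifferent agents, who never want to leave.

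To draw out its implications, let $\bar v=\max_{a,c}v(a,c)$ and
\[
F=\{a\in A: v(a,c)=\bar v\text{ for every }c\in A\}.
\]
An action in $F$ yields the highest out-group utility regardless of what the outsider does. Let
\begin{equation}\label{e:wF}
w_F=\max\{u(\beta):\beta\in\CE^s,\ \beta[F^2]=1\},
\end{equation}
with $w_F=-\infty$ if there is no such $\beta$.

\begin{definition}
Type $\theta$ is \textbf{safe} if $\pi(\alpha)\ge m/2$ for every $\alpha\in O(v)$. It is \textbf{insulated} if $w_F>\bar v$ and every maximizer in \eqref{e:wF} is efficient.
\end{definition}

\begin{proposition}\label{p:necessary}
With incomplete information, an evolutionarily dominant type satisfies {\rm(E)} and is safe or insulated. In an essential game, no type is safe, so every dominant type is insulated.
\end{proposition}

For intuition, consider type-$\theta$ agents who are a tiny minority within their label and are badly paid by outside partners. They can escape only by approaching others who carry the same label, nearly all of whom are outsiders. The proposed actions must therefore be optimal against anything an outsider might do. Moreover, the worst response of an outsider must be almost as good as the status quo. If the type is not safe, these requirements can be met at arbitrarily small shares only by actions in $F$.

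We next obtain an explicit converse. Call $\theta$ \textbf{steady} if $O(U_q)=O(u)$ for all $q\in(0,1]$. This says that best replies are the same under all beliefs that give positive probability to an insider. Non-plastic, uniform, and parochial types are all steady.

\begin{proposition}\label{p:steady}
With incomplete information, a steady type is evolutionarily dominant if and only if it is safe or all of the following hold:
\begin{itemize}
\item[\rm(i)] $w_F>\bar v$;
\item[\rm(ii)] condition {\rm(E)};
\item[\rm(iii)] either $w_F=w$, or $\pi(\alpha)=m/2$ for every $\alpha\in\CE$.
\end{itemize}
In particular, if $\pi$ is not constant, a parochial type is dominant if and only if it satisfies {\rm(E)} and $w>\bar v$.
\end{proposition}

The last statement contains Proposition~6 of \citet{WW}. Their proof uses the fact that efficient play gives both agents their highest in-group utility. Our result allows conflict within the group. If labels with shares $q\ne q'$ were matched, the two sides would need in-group utilities of at least $(q/q')w$ and $(q'/q)w$, where we normalize $\bar v=0$. These sum to more than the available $2w$.

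\begin{example}
Let $v\equiv0$. With $u=\pi\one_\E$, agents are morally constrained selfish toward their own type, and the type is dominant in every game. Thus the failure of morally constrained selfishness under incomplete information comes entirely from its out-group utility. With $u=\pi$, agents are purely selfish toward their own type, and the type is dominant exactly when the material game has an efficient correlated equilibrium.
\end{example}

\subsection{Degrees of Parochialism}

The next result shows that the restrictions on $u$ and on $v$, taken separately, cannot be tightened. It does not assume steadiness.

\begin{proposition}\label{p:projections}
With incomplete information:
\begin{itemize}
\item[\rm(i)] In any game, $u$ is the in-group utility of some dominant type if and only if it satisfies {\rm(E)}.
\item[\rm(ii)] In an essential game, $v$ is the out-group utility of some dominant type if and only if there is $(a^*,a^\dagger)\in\E$ such that
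\[
v(a^*,c)=v(a^\dagger,c)=\bar v\quad\text{for every }c\in A .
\]
\end{itemize}
\end{proposition}

Parochial types disregard everything that happens with an outsider. Part (ii) shows how much of this is needed: when taking either role in some efficient pair, the agent must be unaffected by the outsider's action and unable to do better. Whether this is a mild or a severe requirement depends on the game.

\begin{proposition}\label{p:three}
With incomplete information:
\begin{itemize}
\item[\rm(i)] A non-plastic type is dominant if and only if it is safe. Such a type exists if and only if the game is inessential, in which case the selfish type is one.
\item[\rm(ii)] A dominant uniform type exists if and only if $(e,e)\in\E$ for some $e\in A$. In that case the type
\[
u_\theta(a,a',t)=\one_{\{a=e\}}+\delta\,\one_{\{t=\theta\}}
\]
is dominant for every $\delta>0$.
\item[\rm(iii)] If $|A|=2$ and no pair $(e,e)$ is efficient, a type is dominant if and only if it is parochial and satisfies {\rm(E)} and $w>\bar v$.
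\end{itemize}
\end{proposition}

If the action $e$ in part (ii) is unique, the same proof applies to $\pi(a,a)+\delta\one_{\{t=\theta\}}$. Kantian preferences with any positive degree of homophily are then dominant. When efficiency requires partners to take different roles, adding homophily to a non-plastic preference never produces dominance, however strong the homophily is.

The proof of Proposition~\ref{p:necessary} uses a competitor with a large population share, as the definition of dominance permits. For many uniform types, failure does not depend on this.

\begin{proposition}\label{p:rare}
Suppose that $\theta$ is uniform and $\CE$ contains an inefficient agreement. With incomplete information, for every $\varepsilon\in(0,1)$, some stable outcome in $(\theta,\iota,\varepsilon)$ has $G_\iota>G_\theta$. This applies to every uniform type if no pair $(e,e)$ is efficient. It applies to the morally constrained selfish type if $|A|\ge2$ and the efficient pair is unique up to role reversal.
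\end{proposition}

\begin{example}
Consider the prisoners' dilemma with $\pi(x,x)=4$, $\pi(x,y)=1$, $\pi(y,x)=5$, and $\pi(y,y)=3$. Here $\underline\pi=3<4=m/2$, so no non-plastic type is dominant. A morally constrained selfish type has $u=v=4\cdot\one_{\{(x,x)\}}$. Place all its agents in a self-matched label with share $q\in(1-\varepsilon,1)$, playing $(x,x)$ with probability $q$ and $(y,y)$ otherwise. Their utility is $4q$. No proposal guarantees more, since outsiders may respond with $y$. The indifferent agents outside this label play $(x,x)$ together, so $G_\iota>3+q=G_\theta$. By contrast, a type that prefers $x$ and has a slight taste for its own kind is dominant.
\end{example}

\subsection{Complexity}

For a type that is not steady, best replies change with the shares in a match. This prevents a simple joint criterion for $u$ and $v$.

\begin{proposition}\label{p:hard}
Let $\pi$, $u$, and $v$ be given as rational matrices. With complete information, dominance can be decided in polynomial time. With incomplete information, deciding dominance is coNP-hard, even among insulated types that are dominant with complete information.
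\end{proposition}

\begin{remark}
Suppose that $\theta$ may treat different outsiders differently. In the state $(\theta,\tau,\varepsilon)$, only $u$ and $u_\theta(\cdot,\cdot,\tau)$ matter. The necessary conditions in Propositions~\ref{p:complete}--\ref{p:steady} therefore hold with $v=u_\theta(\cdot,\cdot,\iota)$. The sufficient conditions imply dominance if they hold with $v=u_\theta(\cdot,\cdot,\tau)$ for every $\tau\neq\theta$.
\end{remark}

\section{Polymorphism}\label{s:poly}

\citet{WW} study populations with several types under complete information. The definitions in Section~\ref{s:labels} allow us to treat them under incomplete information. We continue to assume that each type whose dominance is in question has a single out-group utility.

\begin{proposition}\label{p:poly}
With incomplete information, $\theta$ is dominant if and only if $G_\theta\ge m/2$ in every stable outcome of every population that has finitely many types and contains $\theta$. Consequently, if finitely many new types enter a population of finitely many dominant types, in any proportions, then in every stable outcome each incumbent type earns at least the average payoff of the entrants.
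\end{proposition}

Thus, several competitors acting together cannot push a dominant type below $m/2$, even when they share labels and respond differently to a deviation.

\section{Concluding Remarks}

With observable types, a preference is dominant when it selects efficient play within the group and rejects materially unfavorable outside matches. With unobservable types, rejecting a match means approaching someone who may be an outsider. In essential games, dominance then requires efficient actions whose utility no outsider can reduce.

Two questions remain. First, we characterize dominance, and not the stronger kind of failure that \citet{WW} call being evolutionarily dominated. The latter requires a competitor that never does worse, so our results do not replace their Proposition~5. Second, our necessary conditions use an indifferent competitor and the cautious blocking notion of their model. Restricting mutations, or requiring nontargeted participants in a deviation to behave rationally, may enlarge the set of dominant types.

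\appendix
\section{Omitted Proofs}

Under either information structure, an indifferent agent obeys every agreement and never belongs to a blocking pair. Fix a symmetric efficient agreement $\alpha^*$, so that $\pi(\alpha^*)=m/2$.

\subsection{Proofs for Section \ref{s:complete}: Complete Information}

\subsubsection{Proof of Proposition \ref{p:complete}}

Suppose that (E) and (P) hold, and fix a stable outcome. Every current position of $\theta$ yields utility at least $w$. Otherwise, two agents in that position could block through an element of $\CE^s$ attaining $w$.

If $(\theta,\alpha)$ is a current position of $\theta$, so is $(\theta,\rho\alpha)$. Hence $\alpha\in\CE$ and $u(\alpha^s)\ge w$, and (E) implies that $\alpha$ is efficient. By exchangeability, same-type matches pay $m/2$ on average. If $(\tau,\alpha)$ is a current position of $\theta$, then $\alpha\in O(v)$ and $v(\alpha)\ge w$, so $\pi(\alpha)\ge m/2$ by (P). Thus $G_\theta\ge m/2$, and \eqref{e:bound} gives dominance.

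For the converse, take $\tau=\iota$. An outcome is stable whenever all type-$\theta$ agents obey their agreements and obtain at least $w$, because no element of $\CE$ gives two of them more than $w$.

If (E) fails at $\alpha$, match each type with itself, with $\theta$ playing $\alpha$ and $\iota$ playing $\alpha^*$. Then $G_\theta<m/2=G_\iota$. If (P) fails at $\alpha$, take $\varepsilon>1/2$ and match every type-$\theta$ agent with an indifferent agent under $\alpha$. Let the remaining agents play $\alpha^*$ together. Then $G_\theta=\pi(\alpha)<m/2$, while $G_\iota\to m/2$ as $\varepsilon\to1$. In both cases $\theta$ is not dominant. \qed

\subsection{Proofs for Section \ref{s:incomplete}: Incomplete Information}

\subsubsection{Proof of Proposition \ref{p:test}}

The first two lemmas hold for any finite set $T$ of types.

\begin{lemma}\label{l:block}
Two type-$\theta$ agents with shares $q,q'>0$ and current utilities $r,r'$ form a blocking pair through $\beta$ if and only if \eqref{e:block} holds.
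\end{lemma}

\begin{proof}
Consider the plans targeting $\theta$ for a label $\lambda$ with share $q$. If $q=1$, the only resulting payoff function is $u$, and $\Phi_1=\{u\}$.

Let $q<1$. The plan with $D=\{\theta\}$ gives $u$. The plan in which all types participate and all outsiders use $d$ gives $U_q^d$. So every element of $\Phi_q$ arises. For an arbitrary plan, let $\omega_j=q_\lambda[j\mid D]/(1-q)$ for $j\in D\setminus\{\theta\}$. Since $q_\lambda[\theta\mid D]\ge q$, these weights sum to at most one. The function in \eqref{e:plan} equals
\[
\Big(1-\sum_j\omega_j\Big)u+\sum_j\omega_jU_q^{d_j},
\]
and so lies in the convex hull of $\Phi_q$. The conditions $\beta\in O(\phi)$ and $\phi(\beta)>r$ are preserved under convex combinations of $\phi$.
\end{proof}

\begin{lemma}\label{l:lower}
If every sustainable match has nonnegative surplus, then $G_\theta\ge m/2$ in every stable outcome.
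\end{lemma}

\begin{proof}
Let $\mu_\lambda[\lambda']>0$ and $\alpha\in\supp\gamma_{\lambda,\lambda'}$. Then $(\lambda',\alpha)$ is a current position of $\lambda$, and $(\lambda,\rho\alpha)$ is one of $\lambda'$. By stability and Lemma~\ref{l:block}, the match $(q_\lambda[\theta],q_{\lambda'}[\theta],\alpha)$ is sustainable unless both shares vanish. In that case the formula for $S$ gives zero. Let $\nu[\theta]$ be the mass of type $\theta$. Then
\begin{align*}
\nu[\theta]\Big(G_\theta-\frac m2\Big)
&=\sum_{\lambda,\lambda'}p[\lambda]\mu_\lambda[\lambda']\int q_\lambda[\theta]\Big(\pi(\alpha)-\frac m2\Big)\,d\gamma_{\lambda,\lambda'}[\alpha]\\
&=\frac12\sum_{\lambda,\lambda'}p[\lambda]\mu_\lambda[\lambda']\int S\big(q_\lambda[\theta],q_{\lambda'}[\theta],\alpha\big)\,d\gamma_{\lambda,\lambda'}[\alpha]\ \ge\ 0 .
\end{align*}
The second equality uses exchangeability and the symmetry of $p[\lambda]\mu_\lambda[\lambda']$.
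\end{proof}

\begin{lemma}\label{l:embed}
Let $(q,q',\alpha)$ be sustainable, let $\eta\in(0,1)$, and set $1-\varepsilon=\eta(q+q')/2$. There is a stable outcome in $(\theta,\iota,\varepsilon)$ in which a mass $\eta$ of agents are in this match and the remaining agents are indifferent and earn $m/2$. In this outcome,
\[
G_\theta=\frac m2+\frac{S(q,q',\alpha)}{q+q'}.
\]
\end{lemma}

\begin{proof}
Identify labels with their shares, so that $\Lambda=\{q,q',0\}$ with equal shares merged. Match a mass $\eta/2$ of label $q$ to a mass $\eta/2$ of label $q'$ under $\alpha$. If $q=q'$, this means that $\gamma_{q,q}$ puts equal weight on $\alpha$ and $\rho\alpha$. Give the remaining mass $1-\eta$ label $0$, and let these agents play $\alpha^*$ together.

The shares and current utilities of type-$\theta$ agents are exactly the sides of the match. They obey by sustainability, and by Lemma~\ref{l:block} no two of them form a blocking pair. The outcome is therefore stable. Finally, $G_\theta=(q\pi(\alpha)+q'\pi(\rho\alpha))/(q+q')$.
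\end{proof}

Sufficiency in Proposition~\ref{p:test} follows from Lemma~\ref{l:lower} and \eqref{e:bound}. For necessity, apply Lemma~\ref{l:embed} to a sustainable match with negative surplus. Then $G_\theta$ is below $m/2$ and does not depend on $\eta$, while $G_\iota\to m/2$ as $\eta\to0$. \qed

\subsubsection{Proof of Proposition \ref{p:necessary}}

Let $H=\{a:v(a,c)\ge v(b,c)\text{ for all }b,c\}$ be the set of weakly dominant actions for $v$. If $F\ne\emptyset$, then $H=F$.

\begin{lemma}\label{l:small}
There is $q_0\in(0,1]$ such that, if $0<q,q'<q_0$ and $(q,r)$ and $(q',r')$ block through $\beta$, then $\beta[H^2]=1$.
\end{lemma}

\begin{proof}
If $H=A$, take $q_0=1$. Otherwise, let $\delta$ be the smallest positive number of the form $v(b,c)-v(a,c)$. Let $L=\max u-\min u$ and $q_0=\delta/(L+\delta)$. For $a\notin H$, choose $b,c$ with $v(b,c)>v(a,c)$, and take $d\equiv c$. For $q<q_0$ and every $a'$,
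\[
U_q^d(a,a')-U_q^d(b,a')\le qL-(1-q)\delta<0 .
\]
No agreement in $O(U_q^d)$ therefore recommends $a$ to the first agent. Applying this to both roles proves the claim.
\end{proof}

Subtracting the same constant from $u$ and $v$ changes nothing, so we may normalize $\bar v=0$ when convenient.

\begin{lemma}\label{l:floor}
Suppose that $\bar v=0<w_F$.
\begin{itemize}
\item[\rm(a)] Every sustainable match $(q,q',\alpha)$ has $q,q'>0$. If also $u(\alpha)+u(\rho\alpha)\le2w_F$, then $q=q'$ and $u(\alpha)=u(\rho\alpha)=w_F$.
\item[\rm(b)] If $0<q,q'<q_0$, $r\ge qw_F$, and $r'\ge q'w_F$, then $(q,r)$ and $(q',r')$ do not block.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\beta$ attain $w_F$, and let $q>0$. For every $d$, we have $U_q^d\le qu$, with equality when the agent's own action is in $F$. Hence $\beta\in O(U_q^d)$ and $U_q^d(\beta)=qw_F$. Also $\beta\in O(u)$ and $u(\beta)\ge qw_F$. Thus $(q,r)$ blocks with itself whenever $r<qw_F$.

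Take a sustainable match, with $q>0$ without loss of generality. Then
\[
0<qw_F\le U_{q'}(\alpha)\le q'u(\alpha),
\]
so $q'>0$. In the same way, $q'w_F\le qu(\rho\alpha)$. Therefore
\[
u(\alpha)+u(\rho\alpha)\ge\Big(\frac q{q'}+\frac{q'}q\Big)w_F\ge2w_F .
\]
If the left side is at most $2w_F$, all these inequalities are equalities, which gives the claim.

(b) Suppose that they block through $\beta$. Then $\beta\in\CE$, and $\beta[F^2]=1$ by Lemma~\ref{l:small}. Using $U_{q'}\in\Phi_{q'}$ and $U_q\in\Phi_q$, we obtain $q'u(\beta)>qw_F$ and $qu(\rho\beta)>q'w_F$. Hence
\[
u(\beta^s)>\frac12\Big(\frac q{q'}+\frac{q'}q\Big)w_F\ge w_F,
\]
contradicting \eqref{e:wF}.
\end{proof}

Let $\theta$ be dominant. It is then dominant with complete information, since labels may reveal types. So (E) holds by Proposition~\ref{p:complete}. Suppose that $\theta$ is not safe. We show that it is insulated.

Choose $\alpha_0\in O(v)$ with $\pi(\alpha_0)<m/2$, and an action pair $\alpha_1$ with $v(\alpha_1)=\bar v$. Then $\alpha_1\in O(v)$. Fix $\zeta\in(0,1)$ small enough that $\alpha=(1-\zeta)\alpha_0+\zeta\alpha_1$ satisfies $\pi(\alpha)<m/2$. For each $q\in(0,q_0)$, the match $(q,0,\alpha)$ has negative surplus and satisfies the obedience requirement. By Proposition~\ref{p:test}, its only side $(q,v(\alpha))$ must block with itself, through some $\beta_q\in\CE$. Lemma~\ref{l:small} gives $\beta_q[H^2]=1$. In particular, $H\ne\emptyset$.

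Let $h(c)=\max_av(a,c)$, and let $c_0$ minimize $h$. An agent can secure $h(c_0)$ by playing an action in $H$, so obedience implies $v(\alpha_0)\ge h(c_0)$. Applying \eqref{e:block} with $d\equiv c_0$ yields
\[
q\,u(\beta_q)+(1-q)h(c_0)>v(\alpha)\ge(1-\zeta)h(c_0)+\zeta\bar v .
\]
Letting $q\to0$ gives $h(c_0)\ge\bar v$. Hence $h\equiv\bar v$, $H=F$, and $v(\alpha)=\bar v$. Now \eqref{e:block} with $\phi=u$ shows that $u(\beta_q)$ and $u(\rho\beta_q)$ both exceed $\bar v$. Symmetrizing gives $w_F>\bar v$.

Normalize $\bar v=0$, and let $\beta$ be any maximizer in \eqref{e:wF}. It lies in $O(u)\cap O(v)$, and hence in $O(U_q)$. Moreover, $U_q(\beta)=qw_F$. By Lemma~\ref{l:floor}(b), the match $(q,q,\beta)$ is sustainable for $0<q<q_0$. Its surplus is nonnegative, so $\beta$ is efficient. Thus $\theta$ is insulated.

Finally, suppose that some type is safe. For any $y\in\Delta(A)$, let $a$ be a best reply to $y$ under $v$. Then $a\otimes y\in O(v)$, so $\pi(a\otimes y)\ge m/2$. By the minimax theorem, $\underline\pi\ge m/2$, and the game is inessential. \qed

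\subsubsection{Proof of Proposition \ref{p:steady}}

Letting $q\to0$ in $O(u)=O(U_q)$ shows that $O(u)\subseteq O(v)$. Hence $O(U_q)\subseteq O(v)$ for all $q\in[0,1]$. Normalize $\bar v=0$.

\emph{Sufficiency.} If $\theta$ is safe, every side of a sustainable match earns at least $m/2$, so the surplus is nonnegative.

Suppose instead that (i)--(iii) hold, and let $(q,q',\alpha)$ be sustainable. Lemma~\ref{l:floor}(a) gives $q,q'>0$, so $\alpha\in\CE$ by steadiness. If every element of $\CE$ pays $m/2$, the surplus is zero. Otherwise $w_F=w$, and so $u(\alpha)+u(\rho\alpha)\le2w_F$. Lemma~\ref{l:floor}(a) then gives $q=q'$ and $u(\alpha^s)=w$. By (E), $\alpha$ is efficient, and the surplus is again zero. In all cases, Proposition~\ref{p:test} gives dominance.

\emph{Necessity.} Let $\theta$ be dominant and not safe. Proposition~\ref{p:necessary} gives (i) and (ii). Suppose that (iii) fails. Then $w_F<w$, and some $\alpha_0\in\CE$ has $\pi(\alpha_0)\ne m/2$. Since $\pi(\alpha_0)+\pi(\rho\alpha_0)\le m$, we may reverse roles if necessary and assume that $\pi(\alpha_0)<m/2$.

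Let $\beta\in\CE^s$ attain $w$, so that $\pi(\beta)=m/2$ by (E). For small $\zeta>0$, the agreement $\alpha=(1-\zeta)\beta+\zeta\alpha_0\in\CE$ satisfies
\[
u(\alpha)>w_F,\qquad u(\rho\alpha)>w_F,\qquad \pi(\alpha)<m/2 .
\]
Both $\alpha$ and $\rho\alpha$ lie in $O(v)$, and an action in $F$ secures $\bar v=0$. Thus $v(\alpha)=v(\rho\alpha)=0$.

Choose $0<q'<q<q_0$ with $q/q'$ so close to one that $q'u(\alpha)\ge qw_F$. We also have $qu(\rho\alpha)\ge q'w_F$. Steadiness and Lemma~\ref{l:floor}(b) show that $(q,q',\alpha)$ is sustainable. But
\[
S(q,q',\alpha)=(q-q')\big(\pi(\alpha)-m/2\big)+q'\big(\pi(\alpha)+\pi(\rho\alpha)-m\big)<0,
\]
contradicting Proposition~\ref{p:test}.

For a parochial type, $F=A$, $w_F=w$, and $O(v)=\A$. Such a type is safe only if $\pi\equiv m/2$. This proves the last statement. \qed

\subsubsection{Proof of Proposition \ref{p:projections}}

(i) Necessity follows from Proposition~\ref{p:necessary}. If $u$ satisfies (E), take $v\equiv w-1$. Then $w_F=w>\bar v$, and Proposition~\ref{p:steady} applies.

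(ii) In an essential game, a dominant type is insulated. So some efficient agreement is supported on $F^2$, which proves necessity.

Conversely, let $(a^*,a^\dagger)\in\E\cap F^2$. Normalize $\bar v=0$ and take $u=\one_\E$. The symmetrization of $(a^*,a^\dagger)$ gives both agents their highest in-group utility, so it lies in $\CE^s$ and $w_F=1$. Since $u\le1$, Lemma~\ref{l:floor}(a) shows that every sustainable match has $q=q'$ and $\alpha[\E]=1$. Its surplus is zero, and Proposition~\ref{p:test} applies. \qed

\subsubsection{Proof of Proposition \ref{p:three}}

We first observe that a game with no efficient pair $(e,e)$ is essential. Indeed, if $x$ secures $m/2$, then $x\otimes x$ is efficient, and so is $(e,e)$ for each $e\in\supp x$.

(i) If $u=v$, then $w_F\le\bar v$. By Proposition~\ref{p:steady}, dominance is then equivalent to safety. By Proposition~\ref{p:necessary}, safety is impossible in an essential game. In any game, $\alpha\in O(\pi)$ implies $\pi(\alpha)\ge\underline\pi$, because the agent could ignore her recommendation and play a maxmin strategy. The selfish type is therefore safe in an inessential game.

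(ii) Let $(e,e)\in\E$. The stated type is uniform, with $F=\{e\}$ and $\CE=\{(e,e)\}$. Since $w_F=w=1+\delta>1=\bar v$, it is dominant by Proposition~\ref{p:steady}.

Conversely, suppose that no pair $(e,e)$ is efficient and that $\theta$ is uniform and dominant. The game is essential, so $\theta$ is insulated. Take $a\in F$. Since $v$ is a positive affine transformation of $u$, we have $u(a,a)=\max u$. Hence $(a,a)$ belongs to $\CE^s$ and attains $w_F$. It must then be efficient, a contradiction.

(iii) The game is essential, and every efficient pair uses both actions. By Proposition~\ref{p:projections}(ii), a dominant type has $F=A$ and is thus parochial. The claim follows from the last statement of Proposition~\ref{p:steady}. \qed

\subsubsection{Proof of Proposition \ref{p:rare}}

Write $v=\kappa u+\ell$ and $\underline u=\max_{x\in\Delta(A)}\min_cu(x\otimes c)$. Let $\alpha_0\in\CE^s$ be the symmetrization of an inefficient equilibrium. Obedience gives $u(\alpha_0)\ge\underline u$. Let $\alpha_1\in\CE^s$ attain $w$. Fix $q\in(1-\varepsilon,1)$ and set
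\[
\omega=\frac{q}{q+(1-q)\kappa}\in(0,1),\qquad \alpha=\omega\alpha_1+(1-\omega)\alpha_0 .
\]
Then $\alpha$ is symmetric and inefficient, both agents obey it under $U_q$, and
\begin{equation}\label{e:status}
U_q(\alpha)=\big(q+(1-q)\kappa\big)u(\alpha)+(1-q)\ell\ \ge\ qw+(1-q)(\kappa\underline u+\ell).
\end{equation}

Suppose that $(q,U_q(\alpha))$ blocks with itself through $\beta\in\CE$. Reversing roles if necessary, assume that $u(\beta)\le w$. Let $x$ be the first marginal of $\beta$, and choose $c$ with $u(x\otimes c)\le\underline u$. For $d\equiv c$,
\[
U_q^d(\beta)\le qw+(1-q)(\kappa\underline u+\ell)\le U_q(\alpha)
\]
by \eqref{e:status}, contradicting \eqref{e:block}. So $(q,q,\alpha)$ is sustainable.

Apply Lemma~\ref{l:embed} with $\eta=(1-\varepsilon)/q<1$. Every type-$\theta$ agent earns $\pi(\alpha)<m/2$. Every indifferent agent earns $\pi(\alpha)$ or $m/2$, and a positive mass earn $m/2$. Thus $G_\iota>G_\theta$.

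It remains to check the two applications. The finite symmetric game $u$ has a symmetric Nash equilibrium $x\otimes x$. It gives positive probability to some pair $(e,e)$, so it is inefficient if no such pair is efficient. This also covers the morally constrained selfish type when its efficient pair is asymmetric. If instead $\E=\{(e,e)\}$ and $b\ne e$, that type has $u(\cdot,b)\equiv0$, so $(b,b)$ is an inefficient equilibrium. \qed

\subsubsection{Proof of Proposition \ref{p:hard}}

With complete information, compute $w$ by linear programming. Then minimize $\pi$ over each of the polytopes in (E) and (P). By Proposition~\ref{p:complete}, the type is dominant exactly when neither polytope contains a point with $\pi<m/2$.

For incomplete information, we reduce from the NP-complete problem 3-SAT.

\begin{lemma}\label{l:sat}
Given a 3-SAT formula, one can construct in polynomial time finite sets $I,Y$ and rational matrices $P,Q\in[-1,1]^{I\times Y}$ such that the system
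\begin{equation}\label{e:system}
(P+sQ)y\le0,\qquad s\in\mathbb R,\quad y\in\Delta(Y),
\end{equation}
has a solution if and only if the formula is satisfiable. Every solution has $s\in[1,2]$.
\end{lemma}

\begin{proof}
Let the formula have variables $X_1,\dots,X_n$. Take $z_1,\dots,z_n\in[0,1]$ and $z_{n+1}=0$. Assign the value $z_k$ to the literal $X_k$, and $1-z_k$ to its negation. Impose the following constraints:
\begin{itemize}
\item[(a)] $z_{k+1}\le5z_k$ and $z_{k+1}\le5(1-z_k)$ for $k=1,\dots,n$;
\item[(b)] the values of the literals in each clause sum to at least $4/5$;
\item[(c)] $z_1=s-1$ and $(2-s)z_1\le4\sum_{k=1}^n25^{-k}z_{k+1}$.
\end{itemize}
With $\psi(z)=z(1-z)$, we have
\[
(5z_k-z_{k+1})(5-5z_k-z_{k+1})=25\psi(z_k)-\psi(z_{k+1})-4z_{k+1}.
\]
Multiplying by $25^{-k}$ and summing gives
\[
\sum_{k=1}^n25^{-k}(5z_k-z_{k+1})(5-5z_k-z_{k+1})=z_1(1-z_1)-4\sum_{k=1}^n25^{-k}z_{k+1}.
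\]
Under (a), every term on the left is nonnegative. Under (c), the right side is nonpositive. So every term vanishes, which means that $z_k\in\{z_{k+1}/5,\ 1-z_{k+1}/5\}$. Declare $X_k$ false in the first case and true in the second. A false literal has value at most $1/5$, so (b) forces a true literal in every clause.

Conversely, given a satisfying assignment, define $z_n,\dots,z_1$ by this recursion and set $s=1+z_1$. Then (a) holds, and (c) holds by the identity. Every true literal has value at least $4/5$, so (b) holds.

To obtain the form \eqref{e:system}, let $Y=\{0,\dots,n\}$ and substitute $z_k=ny[k]$. Include the constraints $z_k\le1$, and write the equality in (c) as two inequalities. Multiply each term that does not involve $z$ by $\sum_jy[j]=1$. Each constraint is now homogeneous and linear in $y$, with coefficients affine in $s$. Rescaling puts all entries in $[-1,1]$, and they have polynomial bit length. Finally, $z_1=s-1$ implies $s\in[1,2]$.
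\end{proof}

\emph{The game and the type.} Add a new row $i_0$ to $I$, and let $A$ be the disjoint union of $\{e,g\}$, $Y$, and $I$. Extend the old rows of $P$ and $Q$ by zeros to all columns in $A$. Set $P(i_0,c)=\one_{\{c\notin Y\}}$ and $Q(i_0,c)=0$. The new row forces $y$ to be supported on $Y$. Thus the solutions of $(P+sQ)y\le0$ with $y\in\Delta(A)$ are exactly those of \eqref{e:system}.

Let $\pi=1+\one_{\{(e,e)\}}$, so that $m=4$ and $\E=\{(e,e)\}$. For all $c\in A$ and $i\in I$, define
\[
u(g,c)=v(g,c)=-1,\qquad u(i,c)=P(i,c)-1,\qquad v(i,c)=Q(i,c)-1 .
\]
For $a\in Y\cup\{e\}$, define
\[
v(a,c)=0,\qquad u(a,c)=\begin{cases}5&\text{if }c=g,\\ 1&\text{if }(a,c)=(e,e),\\ -3&\text{otherwise.}\end{cases}
\]
Then $\bar v=0$, $e\in F$, and $(e,e)\in\CE^s$. The construction has two further properties.

First, if $c\ne g$, then $u(a,c)\le1$, with equality only at $(e,e)$.

Second, for $q>0$ and $s=(1-q)/q$, we have $U_q=q(u+sv)$ and
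\begin{equation}\label{e:gate}
U_q(i,c)-U_q(g,c)=q\big(P(i,c)+sQ(i,c)\big).
\end{equation}
Hence, if an agreement in $O(U_q)$ recommends $g$ to the first agent with positive probability, the conditional distribution $y$ of her partner's action solves \eqref{e:system} at this $s$.

There is no solution at $s=0$, so no element of $\CE$ uses $g$. By the first property, $w=w_F=1$, and this value is attained only at $(e,e)$. The type is therefore insulated and satisfies (E). Condition (P) is vacuous because $\bar v<w$. So the type is dominant with complete information.

\emph{Unsatisfiable formulas.} Let $(q,q',\alpha)$ be sustainable. By Lemma~\ref{l:floor}(a), $q,q'>0$. Since \eqref{e:system} has no solution, neither agent is ever recommended $g$. Thus $u(\alpha)\le1$ and $u(\rho\alpha)\le1$. Lemma~\ref{l:floor}(a) now gives $u(\alpha)=1$, so $\alpha=(e,e)$ and the surplus is zero. By Proposition~\ref{p:test}, the type is dominant.

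\emph{Satisfiable formulas.} Let $(s,y)$ solve \eqref{e:system}, and set
\[
q=\frac1{1+s},\qquad \alpha=\frac12\,g\otimes y+\frac12\,y\otimes g .
\]
We check obedience using $u+sv$. An agent who is recommended $g$ faces $y$ and obtains $-1-s\ge-3$. Actions in $Y\cup\{e\}$ yield $-3$, and actions in $I$ are no better than $g$ by \eqref{e:gate}. An agent who is recommended an action in $Y$ faces $g$ and obtains $5$, the highest possible value. Hence $\alpha=\rho\alpha\in O(U_q)$, and
\[
U_q(\alpha)=\frac{q(4-s)}{2}\ge q .
\]
Any blocking agreement $\beta$ lies in $\CE$. In one of its two roles, it therefore yields at most $qw=q$ under $U_q\le qu$. So $(q,q,\alpha)$ is sustainable. Its surplus is negative, because $\pi(\alpha)=1<m/2$, and the type is not dominant.

Thus the type is dominant if and only if the formula is unsatisfiable. \qed

\subsection{Proofs for Section \ref{s:poly}: Polymorphism}

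\subsubsection{Proof of Proposition \ref{p:poly}}

If $\theta$ is dominant, every sustainable match has nonnegative surplus by Proposition~\ref{p:test}. Lemma~\ref{l:lower} holds for any finite set of types and gives $G_\theta\ge m/2$. The converse follows from \eqref{e:bound}.

For the last statement, every incumbent type earns at least $m/2$, while the population average is at most $m/2$. The entrants therefore earn at most $m/2$ on average. \qed

\end{document}
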